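# Lattice-valued Multipliers for Multiple Objective Packing Programs and Application to Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the set-valued duality theory of Heyde, Löhne and Tammer, the values of a multiple objective linear program lie in a complete lattice, but the multipliers are numbers. Several dual solutions are usually needed to attain the optimal value. We take the multipliers from the lattice as well and ask whether one dual solution is then enough. For packing programs with $q$ objectives (maximization, nonnegative data) it is enough up to a dilation factor depending on $q$ alone. The best factor is $8/7$ for $q=2$ and $(\frac12+o(1))\sqrt q$ for large $q$. If the multipliers must be generated by nonnegative vectors, the best factor equals, for every $q$, the $q$-colour Nordhaus–Gaddum constant for the spectral radius of graphs. It is $4/3$ for $q=2$ and $(1+o(1))\sqrt q$ for large $q$. The two bicriterial upper bounds use known theorems on graph eigenvalues. For covering programs no such factor exists, even for $q=2$. We apply the results to balanced games with set-valued payoffs.

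## 1 Introduction

In scalar linear programming, one dual solution certifies the optimal value and assigns a price to every resource. For several objectives, the dual theories of Isermann [13], Heyde, Löhne and Tammer [11] and Heyde and Löhne [10] use a family of dual solutions to describe the optimal value. In [11] the dual objective values are hyperplanes, regarded as elements of the complete lattice $\mathcal I$ of self-infimal sets. The optimal value is attained by finitely many vertices of the dual feasible set together [11, Theorem 20]. Solutions are also sets of points in the later theory, see Löhne [17] and Hamel and Löhne [9]. Accordingly, a resource has a price only after the weights of the objectives have been chosen.

The construction in [11] moves the values into $\mathcal I$ and leaves the multipliers in $\mathbb R$. In the scalar theory both belong to the same space. This suggests the following question.

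*If the multipliers are also taken from $\mathcal I$, is the optimal value attained by a single dual solution? If not, how close can a single solution come?*

Such a multiplier prices a resource by a menu of output vectors, fixed before any weights are known. We answer the question for packing programs, in which $q$ nonnegative linear objectives are maximized under resource constraints with nonnegative coefficients. Exact attainment fails already for a pentagon. However, there is always one dual solution whose value lies between the primal image set $\mathcal M$ and a dilate $\gamma\mathcal M$, where $\gamma$ is independent of the numbers of variables and constraints. The best factors are as follows (Theorem 12 and the remark after Theorem 3).

| price of a resource | $q=2$ | $q\to\infty$ |
|---|---|---|
| one vector (a matrix multiplier) | $2$ | $q$ |
| a menu of nonnegative vectors | $4/3$ | $(1+o(1))\sqrt q$ |
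| any element of $\mathcal I$ | $8/7$ | $(\frac12+o(1))\sqrt q$ |

These values come from a connection with graph spectra. The factor in the second row is exactly the supremum of the normalized sum of the spectral radii of $q$ graphs decomposing a complete graph. The factor in the third row is at most the supremum of the normalized sum of the $q$ largest eigenvalues of one graph. This bound is exact for $q=2$ and asymptotically exact. For $q=2$ the two graph problems were solved by Terpai [28] and by Kumar, Liu, Monterde, Pragada and Tait [16]. We do not determine the factor in the third row exactly for any fixed $q\ge3$.

We know of no earlier study of this question. Set-valued multipliers of another kind, convex processes attached to one nondominated point, appear in [8]. The closest quantitative results concern decision rules in robust optimization. The bound of Bertsimas and Goyal [2] for affine rules yields, after homogenization and our Lemma 2, a factor $O(\sqrt q)$ in the third row; see [1] for piecewise affine rules. Our contributions are the sharp constants, the spectral identity, and lower bounds valid for all multipliers from $\mathcal I$, which lower bounds for affine rules do not provide. The minimax argument in Lemma 6 is adapted from the theory of projection constants [14, 15]. That theory is applied to graph eigenvalues in [27].

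Section 2 introduces the dual problem and treats exact attainment. In Section 3 we determine the factors and show that covering programs behave differently. Section 4 gives the economic interpretation.

## 2 Duality results

Inequalities between vectors or matrices are meant entrywise. We write $e_l$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $y^+$ for the positive part of $y$.

Let $\mathcal I$ be the family of closed sets $U\subseteq\mathbb R^q$ with $U-\mathbb R^q_+=U$, ordered by inclusion. It is a complete lattice whose infimum is the intersection. The map $U\mapsto\operatorname{bd}U$, with $\emptyset\mapsto\{-\infty\}$ and $\mathbb R^q\mapsto\{+\infty\}$, identifies it with the lattice of self-infimal sets in [11], compare [17].

Let $A\in\mathbb R_+^{m\times n}$ have no zero column, let $M\in\mathbb R_+^{q\times n}$ have no zero row, and let $b\in\mathbb R^m$ have positive entries. For $d\in\mathbb R^m_+$ put

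$$\mathcal M(d):=\{Mx\mid x\ge0,\ Ax\le d\}-\mathbb R^q_+ .$$

The *packing program* with these data asks for the weakly maximal points of $\mathcal M(b)$:

$$\text{(P)}\qquad \operatorname{Max}\mathcal M,\qquad \mathcal M:=\mathcal M(b).$$

For $c\in\mathbb R^q_+$, scalar duality gives

$$h(c):=\max_{y\in\mathcal M}c^Ty=\min\{b^Tu\mid u\ge0,\ A^Tu\ge M^Tc\}.\tag{1}$$

The function $h$ is sublinear, piecewise linear, nondecreasing, and positive for $c\ne0$. After a change of signs, the dual problem of [11] has the feasible set and objective

$$\mathcal U=\{(u,c)\ge0\mid \mathbf 1^Tc=1,\ A^Tu\ge M^Tc\},\qquad \mathcal H(u,c)=\{y\mid c^Ty=b^Tu\}.$$

A *multiplier* is a tuple $U=(U_1,\dots,U_m)$ of nonempty elements of $\mathcal I$, not necessarily convex. Its value at $d\in\mathbb R^m_+$ is

$$D(U,d):=\operatorname{cl}\big(d_1U_1+\dots+d_mU_m-\mathbb R^q_+\big).$$

We call $U$ *feasible* if weak duality holds for every right-hand side, that is, if $\mathcal M(d)\subseteq D(U,d)$ for all $d\in\mathbb R^m_+$. For $q=1$ and $U_i=(-\infty,u_i]$ this is ordinary dual feasibility. We consider the problem

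$$(\mathrm D_{\mathcal I})\qquad \inf\{D(U,b)\mid U\text{ feasible}\}.$$

The proof of the first theorem shows that the dual problem of [11] is contained in $(\mathrm D_{\mathcal I})$, with parallel halfspaces as multipliers.

**Theorem 1** (strong duality)**.** *The infimum in $(\mathrm D_{\mathcal I})$ equals $\mathcal M$.*

*Proof.* Every feasible value contains $\mathcal M$. For $(u,c)\in\mathcal U$ let $U_i:=\{y\mid c^Ty\le u_i\}$. Then $D(U,0)=-\mathbb R^q_+=\mathcal M(0)$, and $D(U,d)=\{y\mid c^Ty\le d^Tu\}$ for $d\neq0$. If $x\ge0$ and $Ax\le d$, then $c^TMx\le u^TAx\le d^Tu$. Hence $U$ is feasible, and $\operatorname{bd}D(U,b)=\mathcal H(u,c)$. By (1), the intersection of these values is $\mathcal M$. □

A multiplier is *monotone* if $y\in U_i$ implies $y^+\in U_i$ for each $i$. This means that each $U_i$ is generated by its nonnegative vectors. The *attainment ratio* of (P) is

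$$\gamma(\mathrm P):=\inf\{\gamma>0\mid D(U,b)\subseteq\gamma\mathcal M\text{ for some feasible }U\}.$$

Restricting to monotone multipliers defines $\gamma^+(\mathrm P)$. We denote by $\gamma_q$ and $\gamma_q^+$ the suprema of these ratios over all packing programs with $q$ objectives.

Both ratios can be expressed through $\mathcal U$. A *convex section* is a map $u:\mathbb R^q_+\to\mathbb R^m_+$ with lower semicontinuous sublinear components such that

$$A^Tu(c)\ge M^Tc\qquad\text{for all }c\in\mathbb R^q_+.\tag{2}$$

It selects a point $(u(c),c)\in\mathcal U$ for every normalized weight vector $c$.

**Lemma 2.** *Let $\gamma>0$. The following statements are equivalent.*

(i) *There is a feasible multiplier $U$ with $D(U,b)\subseteq\gamma\mathcal M$.*

(ii) *There is a convex section $u$ with $b^Tu(c)\le\gamma h(c)$ for all $c\ge0$.*

*The same equivalence holds for monotone multipliers and nondecreasing sections.*

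*Proof.* (i)⇒(ii). Put $u_i(c):=\sup\{c^Ty\mid y\in U_i\}$. Since $0\in\mathcal M(e_i)\subseteq U_i$, we have $u_i\ge0$. The inclusion in (i) gives $b^Tu\le\gamma h$, so $u$ is finite. The support function of $D(U,d)$ on $\mathbb R^q_+$ is $d^Tu$. Now $Me_j\in\mathcal M(Ae_j)\subseteq D(U,Ae_j)$ gives the $j$-th inequality of (2). If $U$ is monotone, each supremum can be taken over nonnegative vectors, so $u$ is nondecreasing.

(ii)⇒(i). By [25, Theorem 13.2], $u_i$ is the support function on $\mathbb R^q_+$ of

$$U_i:=\{y\mid c^Ty\le u_i(c)\text{ for all }c\ge0\}\in\mathcal I .$$

Inclusions between nonempty convex elements of $\mathcal I$ can be checked on these support functions. For $x\ge0$ with $Ax\le d$, (2) gives $c^TMx\le d^Tu(c)$. Thus $U$ is feasible, and $b^Tu\le\gamma h$ gives $D(U,b)\subseteq\gamma\mathcal M$.

Suppose that $u$ is nondecreasing. Given $y\in U_i$ and $c\ge0$, let $c'$ arise from $c$ by setting $c_l$ to zero whenever $y_l<0$. Then $c^Ty^+=c'^Ty\le u_i(c')\le u_i(c)$. Hence $y^+\in U_i$. □

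The next theorem shows how restrictive exact attainment is.

**Theorem 3.** *Let $M=I$ and $b=\mathbf 1$, and suppose that no row of $Ax\le\mathbf 1$ is redundant for $x\ge0$.*

(i) *If a single multiplier attains the infimum in $(\mathrm D_{\mathcal I})$, then the rows of $A$ are linearly independent, so $m\le q$, and $Ax=\mathbf 1$ has a solution $x\ge0$.*

(ii) *A single monotone multiplier attains the infimum if and only if the rows of $A$ have disjoint supports.*

*Proof.* (i) Let $u$ be a convex section with $\mathbf 1^Tu\le h$, and let $a^1,\dots,a^m$ be the rows of $A$. For each $t$ there is $x\ge0$ with $x^Ta^t>1$ and $x^Ta^s\le1$ for $s\ne t$. We have

$$x^Ta^t\le\sum_su_s(a^t)\,x^Ta^s,\qquad \sum_su_s(a^t)\le h(a^t)\le1 .$$

This forces $u(a^t)=e_t$. For $\theta\ge0$, sublinearity gives $u(A^T\theta)\le\theta$, while (2) gives $A^T(\theta-u(A^T\theta))\le0$. The rows of $A$ are nonnegative and nonzero, so $u(A^T\theta)=\theta$. Thus $A^T$ is injective on $\mathbb R^m_+$ and hence on $\mathbb R^m$. Moreover $h(A^T\mathbf 1)\ge m$, so all constraints are tight at some feasible point.

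(ii) Suppose in addition that $u$ is nondecreasing, and that $a^s_l,a^t_l>0$ with $s\ne t$. Then $a^s_lu(e_l)\le e_s$ and $a^t_lu(e_l)\le e_t$. Hence $u(e_l)=0$, contradicting (2). Conversely, for disjoint supports the functions $u_s(c):=\max\{c_l/a^s_l\mid a^s_l>0\}$ form a nondecreasing convex section with $\mathbf 1^Tu=h$. □

**Remark.** Matrix multipliers, where $U_i=\{w^i\}-\mathbb R^q_+$, correspond to linear sections. Their best factor is $q$. Indeed, if $u^l$ is optimal in (1) for $c=e_l$, then $u(c)=\sum_lc_lu^l$ satisfies $b^Tu(c)=\sum_lc_lh(e_l)\le qh(c)$. For $M=I$ and the single constraint $\mathbf 1^Tx\le1$, every linear section has $u(\mathbf 1)\ge q=qh(\mathbf 1)$.

## 3 The attainment ratio

We introduce two spectral constants, bound the ratios by them, and then construct programs for which the bounds are sharp or asymptotically sharp.

### 3.1 Two constants from spectral graph theory

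Let $\mu_1(G)\ge\mu_2(G)\ge\dots$ be the eigenvalues of a symmetric matrix $G$, and let $J$ be the all-ones matrix. Define

$$\tau_q:=\sup\frac{\mu_1(G)+\dots+\mu_q(G)}N,\qquad \nu_q:=\sup_{G_1+\dots+G_q=J}\frac{\mu_1(G_1)+\dots+\mu_1(G_q)}N .$$

All matrices here are symmetric $0/1$ matrices of order $N$, and $N$ is arbitrary ($N\ge q$ for $\tau_q$). We use Ky Fan's principle [12]: the sum $\mu_1(G)+\dots+\mu_q(G)$ is the maximum of $\operatorname{tr}(G\Pi)$ over the orthogonal projections $\Pi$ of rank $q$.

**Theorem 4** ([16], Theorem 1.2, and [28])**.** *Let $G$ and $\overline G$ be the adjacency matrices of a simple graph on $N\ge2$ vertices and of its complement. Then*

$$\mu_1(G)+\mu_2(G)\le\tfrac87N,\qquad \mu_1(G)+\mu_1(\overline G)\le\tfrac43N .$$

These bounds settled conjectures from [5] and [19], respectively. Another proof of the first is given in [23]. The next lemma collects standard facts; the estimate for $\tau_q$ in (i) is due to Mohar [18].

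**Lemma 5.** (i) *$\tau_q\le\frac12(1+\sqrt q)$ and $\nu_q\le\sqrt q$.*

(ii) *$\tau_2\le8/7$ and $\nu_2=4/3$.*

(iii) *If $r$ is a prime power and $q\ge r^2+r+1$, then $\nu_q\ge r$.*

*Proof.* (i) The Frobenius norms of $2G-J$ and $\Pi$ are $N$ and $\sqrt q$. Hence $2\operatorname{tr}(G\Pi)\le\operatorname{tr}(J\Pi)+N\sqrt q\le N(1+\sqrt q)$. The second bound follows from $\sum_l\mu_1(G_l)^2\le\sum_l\|G_l\|_F^2=N^2$.

(ii) Replace every matrix entry by a constant $k\times k$ block and then set the diagonal to zero. From $G$ we obtain a simple graph whose $l$-th eigenvalue is at least $k\mu_l(G)-1$. Two matrices with sum $J$ yield complementary graphs. Theorem 4 and $k\to\infty$ give both upper bounds. For the lower bound take, as in [19], a complete split graph and its complement:

$$G_1=\begin{pmatrix}1&1&1\\1&0&0\\1&0&0\end{pmatrix},\qquad G_2=J-G_1,\qquad \mu_1(G_1)=\mu_1(G_2)=2.\tag{3}$$

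(iii) A projective plane of order $r$ has $N=r^2+r+1$ points and as many lines. Colour each pair of distinct points by its line, and colour the diagonal arbitrarily. Each of these $N$ colour classes contains a complete graph on $r+1$ vertices, so its largest eigenvalue is at least $r$. □

### 3.2 Construction of multipliers

The following lemma provides convex substitutes for coordinates with respect to a finite set of weight vectors.

**Lemma 6.** *Let $C\subseteq\mathbb R^q_+$ be a finite set spanning $\mathbb R^q$.*

(i) *There are vectors $w_a\in\mathbb R^q$, $a\in C$, such that*

$$\sum_{a\in C}aw_a^T=I,\qquad \sum_{a\in C}(w_a^Tc)^+\le\tau_q\quad\text{for all }c\in C.$$

(ii) *There are vectors $w_a\in\mathbb R^q_+$, $a\in C$, such that*

$$\sum_{a\in C}a_lw_{a,l}=1\quad\text{for all }l,\qquad \sum_{a\in C}\max_lw_{a,l}c_l\le\nu_q\quad\text{for all }c\in C.$$

*Proof.* In either case, let $W$ be the polyhedron of families $w=(w_a)$ satisfying the equations and sign conditions. It is nonempty because $C$ spans $\mathbb R^q$. Let $\varphi_c(w)\ge0$ be the sum to be bounded. The problem

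$$\kappa:=\min_{w\in W}\max_{c\in C}\varphi_c(w)$$

is a linear program, so the minimum is attained. By duality there is a probability vector $(p_c)_{c\in C}$ with $\sum_cp_c\varphi_c(w)\ge\kappa$ for all $w\in W$.

Fix $\varepsilon\in(0,1)$. Form a list $a^1,\dots,a^N$ containing each $c\in C$ exactly $n_c:=\lfloor Lp_c\rfloor+1$ times. Since $N\le L+|C|$, we have $n_c/N\ge(1-\varepsilon)p_c$ for large $L$. Hence

$$(1-\varepsilon)\kappa N\le\sum_{t=1}^N\varphi_{a^t}(w)\qquad\text{for all }w\in W.\tag{4}$$

Let $F$ be the $N\times q$ matrix with rows $a^t$, and let $f_1,\dots,f_q$ be its columns. It has rank $q$.

(i) The family $w_a:=n_a(F^TF)^{-1}a$ belongs to $W$. The matrix $\Pi:=F(F^TF)^{-1}F^T$ is an orthogonal projection of rank $q$. Let $G$ be the symmetric $0/1$ matrix marking its positive entries. The right-hand side of (4) equals

$$\sum_{s,t}\Pi(s,t)^+=\operatorname{tr}(G\Pi)\le\tau_qN .$$

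(ii) The family $w_{a,l}:=n_aa_l/\|f_l\|^2$, with the Euclidean norm, belongs to $W$. Give the pair $(s,t)$ the smallest colour $l$ that maximizes $f_l(s)f_l(t)/\|f_l\|^2$, and let $G_l$ mark the pairs of colour $l$. These matrices are symmetric and have sum $J$. The right-hand side of (4) equals

$$\sum_{s,t}\max_l\frac{f_l(s)f_l(t)}{\|f_l\|^2}=\sum_l\frac{f_l^TG_lf_l}{\|f_l\|^2}\le\nu_qN .$$

In both cases the assertion follows as $\varepsilon\to0$. □

We now merge finitely many solutions of the dual problem of [11] into one multiplier.

**Theorem 7.** *Every packing program has a feasible multiplier with $D(U,b)\subseteq\tau_q\mathcal M$ in which $U_i=Z_i-\mathbb R^q_+$ for zonotopes $Z_i$. It also has a feasible monotone polyhedral multiplier with $D(U,b)\subseteq\nu_q\mathcal M$.*

*Proof.* The set $B:=\{c\ge0\mid h(c)\le1\}$ is a $q$-dimensional polytope. Let $C$ be the set of its nonzero vertices. By (1), for each $a\in C$ there is $u^a\ge0$ with $A^Tu^a\ge M^Ta$ and $b^Tu^a\le1$.

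Using part (i) of Lemma 6, put $\lambda_a(c):=(w_a^Tc)^+$ and $\kappa:=\tau_q$. Using part (ii), put $\lambda_a(c):=\max_lw_{a,l}c_l$ and $\kappa:=\nu_q$. In both cases the functions $\lambda_a$ are nonnegative and sublinear on $\mathbb R^q_+$, and the equations in the lemma imply

$$\sum_a\lambda_a(c)\,a\ge c\qquad\text{for all }c\ge0.$$

The convex function $\sum_a\lambda_a$ is at most $\kappa$ at the vertices of $B$, hence on $B$. By homogeneity, $\sum_a\lambda_a\le\kappa h$.

Define $u(c):=\sum_a\lambda_a(c)u^a$. Since $M\ge0$, we obtain

$$A^Tu(c)\ge M^T\sum_a\lambda_a(c)a\ge M^Tc,\qquad b^Tu(c)\le\kappa h(c).$$

Thus Lemma 2 applies. In the first case $u_i$ is the support function of $Z_i=\sum_au^a_i[0,w_a]$. In the second case it is nondecreasing and piecewise linear. □

### 3.3 Lower bounds and the main result

For a nonnegative $N\times q$ matrix $F$ without zero columns, let $(\mathrm P_F)$ be the packing program with $M=I$, $A=F$ and $b=\mathbf 1$. Denote the rows of $F$ by $a^1,\dots,a^N$.

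**Lemma 8.** *Let $y^1,\dots,y^q\in\mathbb R^q_+$, and let $G_1,\dots,G_q$ be nonnegative $N\times N$ matrices with $\sum_lG_l\le J$. If*

$$\sum_tG_l(s,t)\,a^t=a^s_l\,y^l\qquad\text{for all }s,l,\tag{5}$$

*then $\gamma(\mathrm P_F)\ge\frac1N\sum_ly^l_l$. If (5) holds with $\ge$ in place of $=$, the same lower bound holds for $\gamma^+(\mathrm P_F)$.*

*Proof.* Let $u$ be a convex section with $\mathbf 1^Tu\le\gamma h$, nondecreasing in the second case. Since $h(a^t)\le1$,

$$\gamma N\ \ge\ \sum_{s,t}u_s(a^t)\ \ge\ \sum_{l,s}\sum_tG_l(s,t)u_s(a^t)\ \ge\ \sum_l\sum_sa^s_lu_s(y^l)\ \ge\ \sum_ly^l_l .$$

The second inequality uses $u\ge0$. The third uses sublinearity and (5), together with monotonicity in the second case. The last is (2). Lemma 2 completes the proof. □

Every decomposition of a complete graph yields such a system.

**Lemma 9.** *For every $q$ we have $\gamma_q^+\ge\nu_q$.*

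*Proof.* Let $G_1,\dots,G_q$ be symmetric $0/1$ matrices with sum $J$. As the $l$-th column of $F$ take a nonzero nonnegative eigenvector of $G_l$ for $\mu_1(G_l)$, and put $y^l:=\mu_1(G_l)e_l$. The $l$-th coordinate of (5) is the eigenvalue equation. In every other coordinate the left-hand side is nonnegative and the right-hand side is zero. Hence $\gamma^+(\mathrm P_F)\ge\frac1N\sum_l\mu_1(G_l)$. □

For arbitrary multipliers we need equality in all coordinates of (5). It is provided by inversive planes.

**Lemma 10.** *If $r$ is a prime power and $q=r^2+1$, then*

$$\gamma_q\ge\frac r2+\frac1{r+1}>\frac{\sqrt q}2 .$$

*Proof.* There is a system of $(r+1)$-element subsets of $\{1,\dots,q\}$, called circles, such that any three distinct points lie on exactly one circle [4, Chapter 6]. By counting, two points lie on $r+1$ circles, one point lies on $r(r+1)$ circles, and there are $N=rq$ circles. Let the rows of $F$ be their incidence vectors.

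Put $z^l:=\mathbf 1+(r-1)e_l$. The incidence vectors of all circles through $l$ sum to $(r+1)z^l$. Fix a circle $s$ through $l$, and consider the circles through $l$ that meet $s$ in exactly two points. Each point of $s\setminus\{l\}$ lies on $r$ of them, so there are $r^2$ of them. Each point outside $s$ also lies on $r$ of them, one for each choice of the second point of $s$. Their incidence vectors therefore sum to $rz^l$. Those of the remaining circles through $l$, including $s$, sum to $z^l$.

Define

$$G_l(s,t):=\begin{cases}1/2&\text{if }l\in s\cap t\text{ and }|s\cap t|=2,\\ 1/(r+1)&\text{if }l\in s\cap t\text{ and }|s\cap t|\ne2,\\ 0&\text{otherwise.}\end{cases}$$

Since $|s\cap t|\le r+1$, we have $\sum_lG_l\le J$. Put $y^l:=\big(\frac r2+\frac1{r+1}\big)z^l$. For $l\in s$, equation (5) follows from the two sums above. For $l\notin s$, both sides vanish. Since $\sum_lz^l_l=rq=N$, Lemma 8 gives the first inequality. The second follows from $\sqrt{r^2+1}<r+\frac1{2r}$. □

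For two objectives we use a pentagon. Its right-hand sides reproduce the proportions of the extremal graphs in [5].

**Lemma 11.** *The program with $M=I$ and the constraints*

$$x_1\le2,\qquad x_2\le2,\qquad x_1+x_2\le3,\qquad x\ge0\tag{6}$$

*has attainment ratio $8/7$.*

*Proof.* Let $u$ be a convex section with $2u_1+2u_2+3u_3\le\gamma h$. Put $S_i:=u_i(1,0)+u_i(0,1)+u_i(1,1)$. The values of $h$ at these points are $2,2,3$, so $2S_1+2S_2+3S_3\le7\gamma$. Sublinearity and $u\ge0$ give $u_1(2,1)\le S_1$ and $u_2(1,2)\le S_2$. The identity

$$(2,1)=\tfrac54(1,0)+\tfrac14(0,1)+\tfrac34(1,1)$$

and its mirror image give $u_3(2,1)+u_3(1,2)\le\frac32S_3$. By (2),

$$4\le u_1(2,1)+u_3(2,1)+u_2(1,2)+u_3(1,2)\le S_1+S_2+\tfrac32S_3\le\tfrac72\gamma .$$

Thus $\gamma\ge8/7$. Conversely,

$$u_1(c)=\tfrac17(5c_1-2c_2)^+,\qquad u_2(c)=\tfrac17(5c_2-2c_1)^+,\qquad u_3(c)=\tfrac27(c_1+c_2)\tag{7}$$

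is a convex section with $b^Tu=\frac87h$ at $(1,0)$, $(1,1)$ and $(0,1)$. As $h$ is linear on the two cones between these vectors, $b^Tu\le\frac87h$ on $\mathbb R^2_+$. □

We can now state the main result.

**Theorem 12** (attainment by one multiplier)**.** *For packing programs the following statements hold.*

(i) *$\gamma_q^+=\nu_q$ for every $q$. In particular, $\gamma_2^+=4/3$, $\gamma_q^+\le\sqrt q$, and $\gamma_q^+/\sqrt q\to1$.*

(ii) *$\gamma_q\le\tau_q\le\frac12(1+\sqrt q)$ for every $q$. Moreover, $\gamma_2=8/7$ and $\gamma_q/\sqrt q\to\frac12$.*

(iii) *If $q=r^2+1$ for a prime power $r$, then $\frac12\sqrt q<\gamma_q\le\frac12\sqrt q+\frac12$.*

*Proof.* All assertions except the limits follow from Lemma 5, Theorem 7 and Lemmas 9–11.

The sequence $\gamma_q$ is nondecreasing. Indeed, if a row of $M$ is repeated, every convex section of the new program restricts, on $c_{q+1}=0$, to a convex section of the old one with the same factor. For large $q$ let $r$ be the largest prime with $r^2+r+1\le q$. Then $\gamma_q^+\ge r$ by Lemmas 5 and 9, and $\gamma_q\ge\gamma_{r^2+1}\ge r/2$ by Lemma 10. The prime number theorem gives $r/\sqrt q\to1$. □

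**Remark.** The matrices (3) have the eigenvectors $(2,1,1)$ and $(0,1,1)$. They lead to the trapezoid $x\ge0$, $2x_1\le1$, $x_1+x_2\le1$, with the last constraint repeated. This program has $\gamma^+(\mathrm P)=4/3$. It has $\gamma(\mathrm P)=1$, as the section $u(c)=\frac12\big((c_1-c_2)^+,c_2,c_2\big)$ shows. Thus menus with negative entries can close the gap of a worst case for monotone multipliers.

### 3.4 Covering programs

We finally turn to minimization. Let $A\ge0$ have no zero row, let $M\ge0$, and let $b$ have positive entries. The image sets of the *covering program* are

$$\mathcal N(d):=\{Mx\mid x\ge0,\ Ax\ge d\}+\mathbb R^q_+ .$$

Here self-infimal sets are represented by the closed sets lying above them. A multiplier consists of nonempty closed sets $V_i=V_i+\mathbb R^q_+$ and has the value $E(V,d):=\operatorname{cl}(\sum_id_iV_i+\mathbb R^q_+)$. It is feasible if $\mathcal N(d)\subseteq E(V,d)$ for all $d\ge0$. The attainment ratio is the infimum of all $\gamma>0$ such that $\gamma E(V,b)\subseteq\mathcal N(b)$ for some feasible $V$.

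**Theorem 13.** *A covering program with $m$ constraints has attainment ratio at most $m$. For every $m$ this bound is best possible, even with two objectives and two variables.*

*Proof.* Put $V_i:=\frac1m\mathcal N(e_i)$. If $y\in\mathcal N(d)$, then $y/m\in d_iV_i+\mathbb R^q_+$ for every $i$, so $V$ is feasible. The inclusion $\sum_ib_i\mathcal N(e_i)\subseteq\mathcal N(b)$ gives the upper bound.

For the lower bound let $M=I$ and $b=\mathbf 1$, and let $A$ have the rows $a^s=(R^{-s},R^s)$, $s=1,\dots,m$, where $R>1$. Suppose that $V$ is feasible and $\gamma E(V,b)\subseteq\mathcal N(b)$. For $c\ge0$ put $v_s(c):=\inf_{y\in V_s}c^Ty$ and $g(c):=\min_{y\in\mathcal N(b)}c^Ty$. The assumed inclusion and $e_l\in\mathcal N(Ae_l)$ give

$$\sum_sv_s(c)\ge g(c)/\gamma\ge0,\qquad \sum_sv_s(c)a^s\le c .\tag{8}$$

In particular, the functions $v_s$ are finite and superlinear. The set $\mathcal N(e_s)\subseteq V_s$ meets both coordinate axes, so $v_s(e_l)\le0$. By (8), $v_s(e_l)=0$. Superlinearity now implies that $v_s$ is nonnegative and nondecreasing.

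The second inequality of (8) gives $v_s(a^t)\le1/R$ for $s\ne t$. Since $g(a^t)\ge1$, the first gives $v_t(a^t)\ge1/\gamma-(m-1)/R$. The vector $\bar c:=(1,R^{2m})$ satisfies $\bar c\ge R^ta^t$ for all $t$. Using (8) once more, we get

$$1\ge\sum_tR^{-t}v_t(\bar c)\ge\sum_tv_t(a^t)\ge m\Big(\frac1\gamma-\frac{m-1}R\Big).$$

Hence the ratio tends to $m$ as $R\to\infty$. □

## 4 An example from Cooperative Game Theory

By the theorem of Bondareva [3] and Shapley [26], the worth of a balanced game can be divided so that no coalition does better on its own. Owen [22] obtained such a division for linear production games from one dual solution. Multiple objective versions in which the players receive vectors are studied in [7, 20]. We consider players who must agree before the relative values of $q$ goods are known, and who therefore receive menus.

Let $\Omega$ be a finite set of players. A *game* assigns to every nonempty $S\subseteq\Omega$ a set

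$$\mathcal V(S)=\operatorname{conv}Y_S-\mathbb R^q_+,$$

where $Y_S\subseteq\mathbb R^q_+$ is finite and nonempty. We assume that $\mathcal V(\Omega)$ contains a vector with positive entries. The game is *balanced* if $\sum_S\delta_S\mathcal V(S)\subseteq\mathcal V(\Omega)$ whenever $\delta\ge0$ and $\sum_{S\ni i}\delta_S\le1$ for all $i$. A *stable allocation with factor $\gamma$* consists of nonempty sets $U_i\in\mathcal I$ with

$$\mathcal V(S)\subseteq\sum_{i\in S}U_i\quad\text{for all nonempty }S,\qquad \sum_{i\in\Omega}U_i\subseteq\gamma\mathcal V(\Omega).$$

Every coalition can thus obtain from its menus whatever it could produce alone. All choices of the players can be honoured together if production is scaled by $\gamma$.

**Theorem 14.** *Every balanced game has a stable allocation with factor $\tau_q\le\frac12(1+\sqrt q)$, and a monotone one with factor $\nu_q\le\sqrt q$. For two goods the factor $8/7$ suffices, and it is necessary for a game with seven players. If $q=r^2+1$ for a prime power $r$, some balanced game requires a factor greater than $\frac12\sqrt q$.*

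*Proof.* Form a packing program with $b=\mathbf 1$ and one variable for each pair $(S,y)$ with $y\in Y_S$. Its column in $A$ is the incidence vector $\mathbf 1_S$, and its column in $M$ is $y$. Then $\mathcal V(S)\subseteq\mathcal M(\mathbf 1_S)$, and balancedness gives $\mathcal M\subseteq\mathcal V(\Omega)$. The multipliers of Theorem 7 are polyhedral, so $D(U,\mathbf 1_S)=\sum_{i\in S}U_i$. Together with Lemma 5, this proves the upper bounds.

Conversely, take a packing program with a $0/1$ matrix $A$ and integral $b$. For each $i$, let $b_i$ players own one unit of resource $i$ each. Put $\mathcal V(S):=\mathcal M(d_S)$, where $d_S$ is the endowment of $S$. This game is balanced, since $\sum_S\delta_S\mathcal M(d_S)\subseteq\mathcal M(\sum_S\delta_Sd_S)$.

Given a stable allocation with factor $\gamma$, let $u_i$ be the average of the support functions of the menus held by the owners of resource $i$. The one-player coalitions give $u\ge0$, and the bound on the sum of all menus gives $b^Tu\le\gamma h$. A coalition with one owner of each resource used in column $j$ can produce $Me_j$. Averaging over all such coalitions yields (2). Hence $\gamma\ge\gamma(\mathrm P)$ by Lemma 2. The programs in Lemmas 10 and 11 give the lower bounds. □

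The seven-player game arises from (6). Two players own a machine for the first good, two own a machine for the second, and three are workers. One machine and one worker produce one unit. In the optimal allocation (7), each worker receives $2/7$ of a unit of both goods. Each machine owner receives the option to obtain $5/7$ of a unit of the good made by that machine in exchange for $2/7$ of a unit of the other good.

The zonotopes in Theorem 7 have the same meaning in general. A segment $[0,w_a]$ is the right to carry out any fraction of the trade $w_a$. In a bicriterial packing program, every resource can therefore be priced by one fixed portfolio of such options. For every choice of weights these prices are dual feasible, and they overstate the optimal value by at most one seventh.

## References

[1] Ben-Tal, A., El Housni, O., Goyal, V., A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Math. Program.* **182** (2020), 57-102.

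[2] Bertsimas, D., Goyal, V., On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Program.* **134** (2012), 491-531.

[3] Bondareva, O.N., Some applications of linear programming methods to the theory of cooperative games (in Russian). *Problemy Kibernetiki* **10** (1963), 119-139.

[4] Dembowski, P., *Finite Geometries.* Springer-Verlag, Berlin, 1968.

[5] Ebrahimi B., J., Mohar, B., Nikiforov, V., Ahmady, A.S., On the sum of two largest eigenvalues of a symmetric matrix. *Linear Algebra Appl.* **429** (2008), 2781-2787.

[6] Fan, K., On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Nat. Acad. Sci. USA* **35** (1949), 652-655.

[7] Fernández, F.R., Hinojosa, M.A., Puerto, J., Set-valued TU-games. *European J. Oper. Res.* **159** (2004), 181-195.

[8] García-Castaño, F., Melguizo-Padial, M.Á., Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186, 2026.

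[9] Hamel, A.H., Löhne, A., Lagrange duality in set optimization. *J. Optim. Theory Appl.* **161** (2014), 368-397.

[10] Heyde, F., Löhne, A., Geometric duality in multiple objective linear programming. *SIAM J. Optim.* **19** (2008), 836-845.

[11] Heyde, F., Löhne, A., Tammer, C., Set-valued duality theory for multiple objective linear programs and application to mathematical finance. *Math. Methods Oper. Res.* **69** (2009), 159-179. Theorem numbers refer to the preprint of December 15, 2006.

[12] Horn, R.A., Johnson, C.R., *Matrix Analysis.* 2nd edition, Cambridge University Press, Cambridge, 2013. Corollary 4.3.39; the result is due to [6].

[13] Isermann, H., On some relations between a dual pair of multiple objective linear programs. *Z. Oper. Res., Ser. A* **22** (1978), 33-41.

[14] Kadec, M.I., Snobar, M.G., Some functionals over a compact Minkowski space. *Math. Notes* **10** (1971), 694-696.

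[15] König, H., Tomczak-Jaegermann, N., Norms of minimal projections. *J. Funct. Anal.* **119** (1994), 253-280.

[16] Kumar, H., Liu, L., Monterde, H., Pragada, S., Tait, M., Maximum spectral sum of graphs. arXiv:2604.00512, 2026.

[17] Löhne, A., *Vector Optimization with Infimum and Supremum.* Springer-Verlag, Berlin, 2011.

[18] Mohar, B., On the sum of $k$ largest eigenvalues of graphs and symmetric matrices. *J. Combin. Theory Ser. B* **99** (2009), 306-313.

[19] Nikiforov, V., Eigenvalue problems of Nordhaus–Gaddum type. *Discrete Math.* **307** (2007), 774-780.

[20] Nishizaki, I., Sakawa, M., On computational methods for solutions of multiobjective linear production programming games. *European J. Oper. Res.* **129** (2001), 386-413.

[22] Owen, G., On the core of linear production games. *Math. Program.* **9** (1975), 358-370.

[23] Paulin, R., Quadratic inequalities between the largest eigenvalues of a graph. arXiv:2609.37980, 2026.

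[25] Rockafellar, R.T., *Convex Analysis.* Princeton University Press, Princeton, 1970.

[26] Shapley, L.S., On balanced sets and cores. *Naval Res. Logist. Quart.* **14** (1967), 453-460.

[27] Sivashankar, V., Tang, Q., Wakhare, T., Graph eigenvalues and projection constants. arXiv:2608.02429, 2026.

[28] Terpai, T., Proof of a conjecture of V. Nikiforov. *Combinatorica* **31** (2011), 739-754.
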